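# A Short Proof of the Quadratic Lower Bound for Replicable Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra proved that a $\rho$-replicable estimator of a distribution on $k$ symbols needs

$$\Omega\left(\frac{k^2}{\alpha^2\rho^2}\right)$$

samples to reach expected total-variation error $\alpha$. That proof thickens the cells of a partition of a torus and applies Gaussian isoperimetry and the coarea formula. We give a self-contained proof of about one page, using one integration by parts and the Cauchy–Schwarz inequality. An output of probability $h$ receives the weight $3h^2-2h^3$, and we compute the weighted correlation between the outputs and the unknown parameter. Accuracy makes this correlation large. Replicability makes it small, because the derivatives $6h(1-h)$ of the weights sum to six times the probability that two runs disagree. The proof has explicit constants and covers every $k\ge2$ and $\rho\le1/2$.

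## 1 Introduction

An analyst publishes a histogram together with the random seed used to compute it, and a referee repeats the computation on fresh data. The procedure is replicable if the referee is likely to obtain the identical histogram (Impagliazzo et al., 2022). Precisely, an $m$-sample estimator $A$ is $\rho$-replicable if every distribution $p$ on $[k]$ satisfies

$$\Pr_{r,\;S,S'\sim p^m}\{A(S;r)=A(S';r)\}\ge1-\rho, \tag{1}$$

where the seed $r$ and the samples $S,S'$ are independent. The accuracy requirement is that, again for every $p$,

$$\mathbb E_{r,\;S\sim p^m}\,d_{\rm TV}(A(S;r),p)\le\alpha. \tag{2}$$

Accuracy alone costs $\Theta(k/\alpha^2)$ samples. Bun et al. (2023) met both requirements with $O(k^2\log(1/\rho)/(\alpha^2\rho^2))$ samples and asked whether the dependence on $k$ could be made linear. In *The Quadratic Cost of Replicable Distribution Estimation*, Dewasurendra showed that $\Omega(k^2/(\alpha^2\rho^2))$ samples are necessary once $k$ is large and $\alpha,\rho$ are small. We reprove that theorem in the following explicit form.

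**Theorem 1 (Main result).** *Let $k\ge2$, $0<\alpha\le1/72$, and $0<\rho\le1/2$. If an $m$-sample estimator satisfies (1) and (2) for all distributions on $[k]$, then*

$$m\ge10^{-7}\,\frac{k^2}{\alpha^2\rho^2}.$$

As in the original theorem, nothing is assumed about the estimator's running time, its set of outputs, or its seed.

**Why the existing proof is longer.** Dewasurendra selects a good seed and assigns to each output the cell of parameters on which it has probability above $3/4$. The task is then to show that these cells have large total boundary. This involves thickening the cells, discarding those of high average loss, proving that the rest have exponentially small measure, transporting Gaussian isoperimetry to the parameter space, and integrating by coarea. The parameter space is made a torus so that it has no boundary of its own. None of these steps is needed below.

**Our approach.** We replace the threshold at $3/4$ by the polynomial

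$$\psi(h)=3h^2-2h^3,$$

the probability that an output of probability $h$ wins a majority of three runs. The hard distributions describe $d=\lfloor k/2\rfloor$ coins with biases $a\theta_i$, where $\theta$ is uniform on $[-1,1]^d$ and $a=36\alpha$. For a fixed seed, an output $y$ has some probability $h_y(\theta)$, and it determines a guess $s_y\in\{\pm1\}^d$ for the signs of the biases. The whole proof consists of bounding

$$\mathbb E\sum_y\psi(h_y(\theta))\,\langle s_y,\theta\rangle$$

from both sides. The triangle inequality shows that it is at least $d/8$. Integration by parts shows that it is at most $3\rho a\sqrt m$.

## 2 Related work

The theorem is Dewasurendra's, and we know of no other proof of it. Its geometric method builds on the connection between replicability and isoperimetric tilings found by Hopkins et al. (2024). From these works we keep the first step, which is to fix the seed and regard each output probability as a function of the parameter. That step goes back to the one-coin lower bound of Impagliazzo et al. (2022).

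The closest technique is that of Zhang (2026). He combines a cubic potential with a variance bound on the score to prove an $\Omega(d/(\alpha^2\rho^2))$ lower bound for pointwise replicable agnostic learning. Both of those ingredients appear here. In his argument the potential is applied to a single predicted bit while a single bias varies, and the resulting bound is linear in $d$. We apply it to every complete output, and we differentiate each output in its own direction, moving all $d$ biases at once. This produces the second factor of $d$.

Our integration by parts is the identity behind the fingerprinting lemma of differential privacy (Dwork et al., 2015; Bun et al., 2017). Bun et al. (2023) applied fingerprinting to the replicable estimation of signs of biases, passing through perfect generalization. Lemma 3 is the usual Cramér–Rao computation, and the paired distributions of Section 5 are standard (Paninski, 2008).

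Two results concern the neighboring problem of estimating the mean of a product distribution on $\{\pm1\}^d$ in normalized $\ell_1$ distance. Hopkins et al. (2025) prove a lower bound of $\Omega(d/(\alpha^2\rho^2\log^6d))$. Feldman et al. (2026) give a short proof of $\Omega(d/(\alpha^2\rho\log(1/\rho)))$ from a two-run agreement test and a strong data processing inequality. The first loses logarithms in the dimension and the second loses a power of $\rho$. Theorem 1 allows neither loss.

## 3 Preliminaries

Let $\Delta_k$ be the set of distributions on $[k]$, with $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. An estimator assigns to each sample $S\in[k]^m$ and seed $r$ an output $A(S;r)\in\Delta_k$, measurably in $r$. There are finitely many samples, so each seed has finitely many possible outputs.

The symbol $\mathbb E_\theta$ denotes the average over uniform $\theta\in[-1,1]^d$. Thus $\mathbb E_\theta\|\theta\|_1=d/2$. For $0\le h\le1$,

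$$\psi'(h)=6h(1-h),\qquad h^2\le\psi(h)\le\tfrac98h. \tag{3}$$

The two inequalities follow from $3-2h\ge1$ and $h(3-2h)\le9/8$.

## 4 A correlation principle

A slowly varying probability can correlate with the parameter only if it often takes values away from $0$ and $1$.

**Proposition 2 (Correlation to disagreement).** *Let $h:[-1,1]^d\to[0,1]$ be continuously differentiable, with $\|\nabla h\|_1\le G$ everywhere. Then for every $s\in\{\pm1\}^d$,*

$$\mathbb E_\theta\big[\psi(h)\,\langle s,\theta\rangle\big]\le3G\;\mathbb E_\theta\big[h(1-h)\big].$$

*Proof.* Since $1-t^2$ vanishes at $t=\pm1$, integration by parts gives

$$\int_{-1}^1tf(t)\,dt=\frac12\int_{-1}^1(1-t^2)f'(t)\,dt.$$

Apply this to $\psi(h)$ in the variable $\theta_i$, multiply by $s_i$, and sum over $i$. By (3),

$$\mathbb E_\theta\big[\psi(h)\,\langle s,\theta\rangle\big]=3\,\mathbb E_\theta\Big[h(1-h)\sum_{i=1}^ds_i(1-\theta_i^2)\,\partial_ih\Big].$$

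The inner sum is at most $\|\nabla h\|_1\le G$, and $h(1-h)\ge0$. ∎

## 5 A paired categorical family

Put $d=\lfloor k/2\rfloor$ and $a=36\alpha\le1/2$. Label $2d$ of the symbols by pairs $(i,\sigma)\in[d]\times\{\pm1\}$. For $\theta\in[-1,1]^d$, let

$$p_\theta(i,\sigma)=\frac{1+\sigma a\theta_i}{2d}.$$

When $k$ is odd, the last symbol is never sampled.

### 5.1 Probabilities of events vary slowly

**Lemma 3 (Gradient bound).** *For every $B\subseteq[k]^m$, the polynomial $h(\theta)=p_\theta^m(B)$ satisfies $\|\nabla h\|_1\le a\sqrt m$ on $[-1,1]^d$.*

*Proof.* Fix $\theta$ and choose $v\in\{\pm1\}^d$ with $\langle v,\nabla h(\theta)\rangle=\|\nabla h(\theta)\|_1$. The derivative of $\log p_\theta(i,\sigma)$ along $v$ is

$$z(i,\sigma)=\frac{\sigma av_i}{1+\sigma a\theta_i}.$$

Under $p_\theta$,

$$\mathbb Ez=\sum_{i,\sigma}\frac{\sigma av_i}{2d}=0,\qquad\mathbb Ez^2=\sum_{i,\sigma}\frac{a^2}{2d(1+\sigma a\theta_i)}\le2a^2.$$

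For $S=(x_1,\dots,x_m)\sim p_\theta^m$, the sum $Z=\sum_jz(x_j)$ therefore has $\mathbb EZ=0$ and $\mathbb EZ^2\le2a^2m$. By the product rule, the derivative of $p_\theta^m(S)$ along $v$ is $p_\theta^m(S)Z$. Summing over $S\in B$ and using Cauchy–Schwarz,

$$\langle v,\nabla h(\theta)\rangle=\mathbb E[\mathbf 1_BZ]=\mathbb E\big[(\mathbf 1_B-\tfrac12)Z\big]\le\tfrac12\sqrt{2a^2m}\le a\sqrt m.\qquad∎$$

### 5.2 Accurate outputs correlate with the parameter

**Lemma 4 (Sign correlation).** *For every $y\in\Delta_k$ there is $s_y\in\{\pm1\}^d$ such that, for all $\theta\in[-1,1]^d$,*

$$\langle s_y,\theta\rangle\ge\|\theta\|_1-\frac{4d}a\,d_{\rm TV}(y,p_\theta).$$

*Proof.* Set $u_i=\frac da\big(y(i,1)-y(i,-1)\big)$, and let $s_y$ be the sign vector of $u$, with $+1$ at zeros. The same formula with $p_\theta$ in place of $y$ returns $\theta_i$, so $\|u-\theta\|_1\le\frac{2d}a\,d_{\rm TV}(y,p_\theta)$. Finally,

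$$\langle s_y,\theta\rangle\ge\|u\|_1-\|u-\theta\|_1\ge\|\theta\|_1-2\|u-\theta\|_1.\qquad∎$$

## 6 Proof of the main theorem

Fix any seed $r$. For each of its finitely many outputs $y$, put $h_y(\theta)=\Pr_{S\sim p_\theta^m}\{A(S;r)=y\}$. The disagreement probability and the expected loss under this seed are

$$D_r(\theta)=\sum_yh_y(1-h_y)=1-\sum_yh_y^2,\qquad L_r(\theta)=\sum_yh_y\,d_{\rm TV}(y,p_\theta).$$

Multiply Lemma 4 by $\psi(h_y)\ge0$, apply the two inequalities in (3), and sum over $y$. For every $\theta$, this gives

$$\sum_y\psi(h_y)\,\langle s_y,\theta\rangle\;\ge\;\big(1-D_r(\theta)\big)\|\theta\|_1-\frac{9d}{2a}\,L_r(\theta). \tag{4}$$

By Lemma 3, Proposition 2 applies to each pair $(h_y,s_y)$ with $G=a\sqrt m$. Summing over $y$ gives

$$\mathbb E_\theta\sum_y\psi(h_y)\,\langle s_y,\theta\rangle\;\le\;3a\sqrt m\;\mathbb E_\theta D_r(\theta). \tag{5}$$

Requirements (1) and (2) say that $\mathbb E_rD_r(\theta)\le\rho$ and $\mathbb E_rL_r(\theta)\le\alpha$ for every $\theta$. Combining (4) with (5) and averaging over $r$, we obtain

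$$3a\rho\sqrt m\;\ge\;(1-\rho)\frac d2-\frac{9d\alpha}{2a}\;\ge\;\frac d4-\frac d8=\frac d8. \tag{6}$$

Since $a=36\alpha$ and $d\ge k/3$, it follows that $\sqrt m\ge k/(2592\,\alpha\rho)$. As $2592^2<10^7$, Theorem 1 is proved. ∎

**Corollary 5 (Minimax complexity).** *For $k,\alpha,\rho$ as in Theorem 1, the least sample size $m^*$ at which (1) and (2) can both hold satisfies*

$$10^{-7}\,\frac{k^2}{\alpha^2\rho^2}\le m^*\le\left\lceil\frac{8k^2}{\alpha^2\rho^2}\right\rceil.$$

The upper bound comes from a standard construction, analyzed in Appendix A, and plays no part in the proof of Theorem 1. We record it because it removes the factor $\log(1/\rho)$ that Dewasurendra left open.

## 7 Discussion

The cubic weight is what makes the sum over outputs harmless. With the plain weight $h$, integration by parts would leave $\sum_y\|\nabla h_y\|_1$, and Lemma 3 bounds only the individual terms of this possibly enormous sum. The weight $\psi$ multiplies each term by $6h_y(1-h_y)$, and these multipliers have expected total at most $6\rho$.

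The two obstacles that shaped the geometric proof do not arise. Expected loss needs no special treatment, because the loss enters (4) linearly. The faces of the cube contribute nothing, because the factor $1-\theta_i^2$ vanishes on the faces $\theta_i=\pm1$.

Only Lemmas 3 and 4 depend on the statistical model. For example, take product distributions on $\{\pm1\}^d$ with mean $a\theta$, and suppose the estimate satisfies $\mathbb E\|\hat\mu-a\theta\|_1\le\alpha d$. The score is now a sum of $md$ independent centered terms of variance at most $2a^2$, so $G=a\sqrt{md}$. Taking $u=\hat\mu/a$ in Lemma 4 gives (6) with $md$ in place of $m$. Hence replicable mean estimation with expected normalized $\ell_1$ error $\alpha$ needs $\Omega(d/(\alpha^2\rho^2))$ samples in the same range of $\alpha$ and $\rho$.

## References

- Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, pages 520–527.
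- Bun, M., Steinke, T., and Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. In *SODA*.
- Dewasurendra, P. The quadratic cost of replicable distribution estimation. Manuscript, Johns Hopkins University.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. In *FOCS*.
- Feldman, V., Lyu, X., and Talwar, K. (2026). Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. *arXiv:2612.46744*.
- Holenstein, T. (2007). Parallel repetition: Simplifications and the no-signaling case. In *STOC*.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. *arXiv:2406.02628*.
- Hopkins, M., Liu, S., Ye, C., and Yoshida, Y. (2025). From generative to episodic: Sample-efficient replicable reinforcement learning. *arXiv:2507.11926*.
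- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In *STOC*, pages 818–831.
- Karbasi, A., Velegkas, G., Yang, L. F., and Zhou, F. (2023). Replicability in reinforcement learning. *arXiv:2305.19562*.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755.
- Zhang, G. (2026). The optimal sample complexity of pointwise replicable agnostic learning. *arXiv:2610.25062*.

## A The upper bound in Corollary 5

We add Gaussian noise to the empirical distribution and draw the result by correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). Noise followed by correlated sampling is an established route to replicability (Bun et al., 2023; Karbasi et al., 2023).

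**The estimator.** Let $m=\lceil8k^2/(\alpha\rho)^2\rceil$ and $\tau=\alpha/(2k)$. Write $\bar p_S$ for the empirical distribution of $S$, so that $\mathbb E\|\bar p_S-p\|_2^2\le1/m$. Let $g_S$ be the density of $N(\bar p_S,\tau^2I_k)$, and let

$$U_S=\{(x,t)\in\mathbb R^k\times\mathbb R:0\le t\le g_S(x)\}.$$

Each $U_S$ has volume one. The seed is an infinite sequence of independent uniform points in the finite union $\bigcup_SU_S$. Let $X_S$ be the $x$-component of the first point that lies in $U_S$. It exists almost surely and has density $g_S$. The estimator outputs $X_S^+/\|X_S^+\|_1$, where $X_S^+$ is the coordinatewise positive part. If $X_S^+=0$, it outputs the uniform distribution.

**Replicability.** Two runs agree whenever the first point in $U_S\cup U_{S'}$ lies in both sets. For fixed $S,S'$, they therefore disagree with probability at most

$$\frac{\operatorname{vol}(U_S\,\triangle\,U_{S'})}{\operatorname{vol}(U_S\cup U_{S'})}\le\int|g_S-g_{S'}|\le\frac{\|\bar p_S-\bar p_{S'}\|_2}{\tau}.$$

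The last step is Pinsker's inequality $\int|g-g'|\le\sqrt{2D_{\rm KL}(g\|g')}$, with $D_{\rm KL}(g_S\|g_{S'})=\|\bar p_S-\bar p_{S'}\|_2^2/(2\tau^2)$. Averaging over $S,S'$ gives at most $\sqrt{2/m}/\tau\le\rho$.

**Accuracy.** Taking the positive part does not increase the $\ell_1$ distance to $p$. Normalizing then moves the vector by $\big|1-\|X_S^+\|_1\big|\le\|X_S^+-p\|_1$ in $\ell_1$. So the output is within total-variation distance $\|X_S-p\|_1$ of $p$. This also holds when $X_S^+=0$, since then $\|X_S-p\|_1\ge1$. Finally,

$$\mathbb E\|X_S-p\|_1\le k\tau+\sqrt{k/m}\le\alpha.\qquad∎$$
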